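# UNBIASEDNESS OF ONE- AND TWO-SAMPLE RANDOMIZATION TESTS BASED ON DEMPSTER'S STATISTIC FOR NORMAL DATA OF ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

This article concerns the exact power of tests for mean vectors when the dimension $p$ may be far larger than the number $N$ of observations. The observations are independent and normal with an unknown common nonsingular covariance matrix $\Sigma$. We refer Dempster's statistic, essentially the squared length of the sample mean vector or of the difference of two such vectors, to its distribution under sign changes, permutations or rotations of the sample. It is shown that the resulting tests, and their Monte Carlo versions, are strictly unbiased in the one-sample problem ($N\ge2$) and the two-sample problem ($N\ge3$), for every $p$, every $\Sigma$ and every level. The proof rests on a general inequality, obtained by counting polynomials: selection by an increasing score of independent processes makes the selected values jointly stochastically larger, whatever the dependence among the candidates. The result does not extend in full to MANOVA. We give three-sample designs in which the permutation test is biased at its smallest nonrandomized level.

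*Key words and phrases:* Dempster's test, fewer observations than dimension, permutation test, polynomial method, stochastic order, unbiased test.

## 1. Introduction

In the analysis of gene expression data, one often asks whether a set of several hundred genes has the same mean in two groups of a dozen or so subjects. The sample covariance matrix $S$ is then singular, and Hotelling's $T^2$ cannot be computed. Srivastava (2007) proposed a statistic $F^+$ based on the Moore-Penrose inverse of $S$, and compared it with the statistic $T_D$ of Dempster (1958). He pointed out that no nontrivial affine invariant test exists when $N\le p$, and that the exact distribution and the optimality of $T_D$ are lost once $\Sigma$ is not spherical. For general $\Sigma$ his comparisons therefore rest on limits and on simulation.

An exact level is easily restored by randomization, as was done for data with more variables than observations by Chung and Fraser (1958). With Dempster's statistic this gives a widely used procedure. For two samples it is the permutational analysis of variance of M. J. Anderson (2001) with Euclidean distance. For a continuous response it is the permutation form of the global test of Goeman *et al.* (2004). Rotations may be used in place of permutations, see Langsrud (2005).

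The power of such tests has been studied through limits and rates, for example by Wang and Xu (2019), Kim *et al.* (2022) and Wang (2026). These results leave a basic question unanswered. At the actual values of $N$, $p$ and $\Sigma$, is a false hypothesis always more likely to be rejected than a true one? For the classical invariant tests, which require $N>p$, the answer is yes, by Das Gupta *et al.* (1964) and Perlman and Olkin (1980). For one-sided permutation tests it follows from a pointwise comparison, see Lehmann and Romano (2005, Section 5.9) and Pesarin and Salmaso (2010). Two-sided problems are different. Even the two-sided Wilcoxon test can be biased (Sugiura, 1965), and Jurečková and Kalina (2012) discuss the difficulty for multivariate rank tests.

The usual arguments do not apply to the randomized Dempster test. Unless $\Sigma$ is spherical, the averaged likelihood ratio is not a function of the statistic. The acceptance region is built from unions of balls with different centres, whereas the inequality of T. W. Anderson (1955) needs convexity. Nor can the coordinates of the mean be treated one at a time, since increasing one of them can lower the power, as shown in Subsection 2.3.

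The objective of this article is to prove that, for normal data with a common covariance matrix, the one- and two-sample tests are nevertheless strictly unbiased. No condition is placed on $p$ or on the eigenvalues of $\Sigma$. The main tool is a selection inequality which we have not found in the literature. The dimension count in its proof is borrowed from work on weak saturation and bootstrap percolation by Kalai (1985), Balogh *et al.* (2012) and Balister *et al.* (2018), and the interpolation step is a form of the Combinatorial Nullstellensatz of Alon (1999).

The main theorem and the selection inequality are stated in Section 2. Two samples and the multiple correlation are treated in Section 3, MANOVA in Section 4, and confidence regions in Section 5. The paper concludes in Section 6. The longer proofs are in the Appendix.

## 2. One-sample problem

Let $x_1,\dots,x_N$, $N\ge2$, be independent and identically distributed (iid) as $N_p(\mu,\Sigma)$, $\Sigma>0$. We wish to test $H:\mu=0$ against $\mu\ne0$. Put $X=(x_1,\dots,x_N)$, $n=N-1$, $e=N^{-1/2}\mathbf 1$ and $\theta=N^{1/2}\mu$, where $\mathbf 1$ is a vector of ones. With $|\cdot|$ denoting Euclidean length, Dempster's statistic is

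$$T_D=\frac{N\bar x'\bar x}{\operatorname{tr}S}=\frac{n|Xe|^2}{\operatorname{tr}XX'-|Xe|^2}.$$

Let $\mathcal G$ be a closed group of $N\times N$ orthogonal matrices, such as the diagonal matrices with entries $\pm1$. Under $H$, $Xg$ is distributed as $X$ for each $g\in\mathcal G$. Since $\operatorname{tr}XX'$ does not change, ordering the values of $T_D$ at $Xg$ amounts to ordering

$$T(u)=|Xu|^2,\qquad u=ge. \tag{2.1}$$

The same is true of the numerator $N\bar x'\bar x-\operatorname{tr}S$ of the statistic of Bai and Saranadasa (1996).

We compare $T(e)$ with the values of $T$ under one of two reference distributions $\nu$:

(a) the distribution of $ge$, where $g$ is uniform (Haar) on $\mathcal G$;

(b) the empirical distribution of $e,g_2e,\dots,g_Me$, where $M\ge2$ and the $g_a$ are iid uniform on $\mathcal G$, independent of $X$.

Case (b) is the Monte Carlo test. For $0<\alpha<1$ define

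$$\phi(u)=P_\tau\big[\nu\{T>T(u)\}+\tau\,\nu\{T=T(u)\}\le\alpha\big], \tag{2.2}$$

where the probability refers only to $\tau$, a uniform variable on $(0,1)$. The randomization test rejects $H$ with probability $\phi(e)$.

If $u$ is drawn from $\nu$, the quantity compared with $\alpha$ in (2.2) is uniform on $(0,1)$. Hence $\int\phi\,d\nu=\alpha$. Moreover, $\phi$ equals one when $T$ is above a threshold and zero when it is below. By the Neyman-Pearson lemma,

$$\int\phi T\,d\nu=\max\Big\{\int wT\,d\nu:\ 0\le w\le1,\ \int w\,d\nu=\alpha\Big\}. \tag{2.3}$$

Suppose that in case (a) there are only $K$ distinct pairs $\pm ge$. Their values of $T$ are distinct with probability one. For $\alpha=r/K$ we then have the usual nonrandomized test, which rejects when $T(e)$ is among the $r$ largest values. For sign changes, $K=2^{N-1}$.

### 2.1. Unbiasedness of the test

To cover the later sections, we state the result for any unit vector $e$. We assume that the columns of $X$ are independent and normal with covariance matrix $\Sigma>0$, and that

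$$E(X)=\theta e'+C,\qquad Cge=0\ \text{ for all } g\in\mathcal G, \tag{2.4}$$

$$ge\ne\pm e\ \text{ for some } g\in\mathcal G. \tag{2.5}$$

Here $C$ is a nuisance matrix, equal to zero in the one-sample problem. Condition (2.5) only excludes groups that never change the statistic. Write $\Sigma=\sum_j\lambda_jh_jh_j'$ with orthonormal $h_j$, and let

$$\delta_j=\lambda_j^{-1/2}h_j'\theta,\qquad \Delta=\sum_{j=1}^p\delta_j^2=\theta'\Sigma^{-1}\theta.$$

**THEOREM 2.1.** *In the normal model above, assume (2.4) and (2.5). In both cases (a) and (b), and for all $p\ge1$, $\Sigma>0$ and $0<\alpha<1$, the power $\beta(\theta,\Sigma)=E\phi(e)$ satisfies*

$$\beta(0,\Sigma)=\alpha,\qquad \beta(\theta,\Sigma)>\alpha\quad\text{for all }\theta\ne0.$$

*More precisely,*

$$\beta(\theta,\Sigma)=\alpha+e^{-\Delta/2}\sum_{k\ne0}c_k\prod_{j=1}^p\frac{(\delta_j^2/2)^{k_j}}{k_j!}, \tag{2.6}$$

*where $k=(k_1,\dots,k_p)$ runs over vectors of nonnegative integers. The coefficients $c_k$ do not depend on $\theta$, are all nonnegative, and are positive when $\sum_jk_j=1$.*

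The proof is given in the Appendix. Since $x^l\exp(-x)$ increases on $[0,1]$ for every $l\ge1$, (2.6) also shows that the power increases strictly along each ray from the origin as long as $\Delta\le2$.

In the one-sample problem with $\Sigma=\sigma^2I$, averaging the likelihood ratio over the directions of $\theta$ gives an increasing function of $|Xe|$. The argument of Lehmann and Stein (1949) then shows that the test in case (a) is uniformly most powerful among the tests that have conditional level $\alpha$ on each orbit $\{Xg\}$ and are invariant under $X\to\Gamma X$, $\Gamma\Gamma'=I_p$. Thus, within this class, requiring unbiasedness for every $\Sigma$ costs no power at spherical alternatives.

Replacing $X$ by $A^{1/2}X$ extends Theorem 2.1 to $T(u)=u'X'AXu$, where $A>0$ is fixed or is independent of $\nu$ and of the vectors $Xge$. This allows correlations to be used. For instance, let $N\ge4$ be even, pair the observations, and change signs a pair at a time. One may then take $A=(S_0+I)^{-1}$, where $S_0$ is the sum of squares and products of the within-pair differences.

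### 2.2. A selection inequality

Suppose that each candidate $u$ receives $p$ marks, and that the best fraction $\alpha$ of the candidates is retained according to a score that increases in each mark. For a single mark, it is familiar that the retained values are biased upwards, see Smith and Winkler (2006). With several marks, a candidate may be retained because a high mark offsets a low one. The next theorem shows that the joint distribution of the marks still moves upwards.

**THEOREM 2.2.** *Let $(\mathcal U,\nu)$ be a probability space and let $\omega_1,\dots,\omega_p$ be independent random elements. Let $\xi_j(u)=\xi_j(\omega_j,u)$ be jointly measurable and real valued, with a continuous distribution function $F_j$ that does not depend on $u$. Put $\xi(u)=(\xi_1(u),\dots,\xi_p(u))$ and*

$$T(u)=\psi(u,\xi(u)),$$

*where $\psi$ is measurable and nondecreasing in each of its last $p$ arguments. Define $\phi$ by (2.2). Then, for every continuous $f\ge0$ that is nondecreasing in each argument,*

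$$E\int\phi(u)f(\xi(u))\,\nu(du)\ \ge\ \alpha\int f\,dF_1\cdots dF_p. \tag{2.7}$$

Nothing is assumed about the dependence between $\xi_j(u)$ and $\xi_j(v)$. Only the order of the scores matters, so $\psi$ may take infinite values.

The theorem also applies to statistics built from the one-sample $t$-statistics $t_1,\dots,t_p$ of the individual genes. Examples are $\sum t_j^2$, suggested by Srivastava (2007) for diagonal $\Sigma$, and $\max|t_j|$.

**COROLLARY 2.1.** *In the normal one-sample problem with diagonal $\Sigma>0$, the randomization test (a) or (b) based on any measurable nondecreasing function of $|t_1|,\dots,|t_p|$ has power at least $\alpha$ for every $\mu$.*

### 2.3. The power is not monotone in each coordinate

Take $N=3$, $p=2$, all sign changes and $\alpha=1/4$. The test rejects when $x_i'(x_j+x_k)>0$ for all three choices of $i$, where $\{i,j,k\}=\{1,2,3\}$. Let $\Sigma=\operatorname{diag}(1,\epsilon)$ and $\mu=(a,b)'$ with $b>0$. As $\epsilon\to0$, the probability of acceptance tends to a limit between $q(a)$ and $3q(a)$, where

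$$q(a)=P(w_1w_2<-t^2),\qquad t=2^{1/4}b,$$

and $w_1\sim N(a,1)$ and $w_2\sim N(\sqrt2a,1)$ are independent. With $\Phi$ the standard normal distribution function,

$$q(0)\le P(\chi_2^2>2t^2)=\exp(-t^2),$$

$$q(1)\ge\Phi(-t-1)\Phi(\sqrt2-t)=\exp\{-t^2+(\sqrt2-1)t+O(\log t)\}.$$

Hence $q(1)>3q(0)$ for large $b$. For such $b$ and small $\epsilon$, the power at $(1,b)'$ is smaller than the power at $(0,b)'$.

### 2.4. The $F^+$ statistic

Randomization does not by itself make an orthogonally invariant statistic unbiased. For $p\ge N$ let $F^+=n^{-2}(p-n+1)N\bar x'S^+\bar x$.

**THEOREM 2.3.** *Fix $N\ge3$ and $\alpha<1/2$, and let $\Sigma=I_p$ and $\mu=(1,\dots,1)'$. The test that rejects for large $F^+$, calibrated by all sign changes, has power tending to zero as $p\to\infty$.*

This statement concerns the sign-change version of $F^+$, and not the normal approximation used by Srivastava (2007).

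## 3. Two-sample problem

Let the first $N_1$ columns of $X$ be iid $N_p(\mu_1,\Sigma)$ and, independently, let the other $N_2$ be iid $N_p(\mu_2,\Sigma)$. Assume $N_1,N_2\ge1$ and $N=N_1+N_2\ge3$. With $c=(N_1N_2/N)^{1/2}$, put

$$e=c\,(N_1^{-1},\dots,N_1^{-1},-N_2^{-1},\dots,-N_2^{-1})',\qquad\theta=c(\mu_1-\mu_2).$$

Then $Xe=c(\bar x_1-\bar x_2)$ and $E(X)=\theta e'+\bar\mu\mathbf 1'$, where $\bar\mu=(N_1\mu_1+N_2\mu_2)/N$. Thus (2.4) holds for the group of permutation matrices. So does (2.5), because the permutations of any nonzero vector orthogonal to $\mathbf 1$ span a space of dimension $N-1\ge2$. Both conditions also hold for the group of all orthogonal matrices fixing $\mathbf 1$. These groups preserve the total sum of squares about the grand mean, so Dempster's ratio $|Xe|^2/\operatorname{tr}S$, with $S$ the pooled covariance matrix, is equivalent to (2.1). Theorem 2.1 now gives the following.

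**THEOREM 3.1.** *For two normal samples with common covariance matrix $\Sigma>0$ and $N_1+N_2\ge3$, the permutation or rotation test based on $|\bar x_1-\bar x_2|^2$, complete or Monte Carlo, has power greater than its level $\alpha\in(0,1)$ whenever $\mu_1\ne\mu_2$. The sample sizes need not be equal, and $p$ is arbitrary.*

Srivastava (2007) observed that the sample multiple correlation equals one when there are as many as $N-1$ predictors. The population multiple correlation can still be tested without bias.

**COROLLARY 3.1.** *Let $(y_i,x_i')'$, $i=1,\dots,N$, $N\ge3$, be iid nonsingular normal vectors of dimension $p+1$. The permutation test based on $|\sum_i(y_i-\bar y)x_i|^2$ is strictly unbiased for the hypothesis that the multiple correlation of $y$ with $x$ is zero.*

PROOF. Given $\mathbf y=(y_1,\dots,y_N)'$, the columns of $X$ are independent and normal with a common nonsingular covariance matrix. Put $s=|\mathbf y-\bar y\mathbf 1|$. Then (2.4) and (2.5) hold with $e=(\mathbf y-\bar y\mathbf 1)/s$ and $\theta=s\operatorname{cov}(x,y)/\operatorname{var}(y)$. Apply Theorem 2.1 conditionally and take expectations. ∎

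## 4. Multivariate analysis of variance (MANOVA)

For several samples, Dempster's statistic becomes $\operatorname{tr}B/\operatorname{tr}V$, where $B$ and $V$ are the between and within matrices of sums of squares and products. Its permutation test is not always unbiased, even for $p=1$, where it is the permutation version of the ordinary $F$-test.

Consider three samples of sizes $m$, $2m$ and $m$. The $N=4m$ observations can be partitioned into groups of these sizes in

$$K=\frac{(4m)!}{2\,(m!)^2(2m)!}$$

ways, if the two small groups are not distinguished.

**THEOREM 4.1.** *For all sufficiently large $m$ and every $p\ge1$, there are three normal populations, with a common covariance matrix $\Sigma>0$ and means $\mu_1=\mu_3\ne\mu_2$, against which the level $1/K$ permutation test based on $\operatorname{tr}B/\operatorname{tr}V$ has power less than $1/K$.*

Thus Theorem 3.1, which holds at every level, has no full analogue for three samples. The level in this example is very small, and we make no claim about MANOVA at conventional levels.

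## 5. Confidence regions

Inverting the sign-change test gives a multivariate counterpart of the subsample intervals of Hartigan (1969). Split the sample into two nonempty parts, with means $\bar x_+$ and $\bar x_-$. Changing the signs of $x_i-t$ in the second part gives a value of $T$ at least as large as the observed one exactly when

$$(\bar x_+-t)'(\bar x_--t)\le0.$$

This says that $t$ lies in the ball whose diameter joins $\bar x_+$ and $\bar x_-$. There are $2^{N-1}-1$ such balls, and each contains $\bar x$. Let $\mathcal C_r$ be the set of points lying in at least $r$ of them. It is bounded and star-shaped about $\bar x$. Applying Theorem 2.1 to the vectors $x_i-t$ gives the following.

**COROLLARY 5.1.** *If $x_1,\dots,x_N$ are iid $N_p(\mu,\Sigma)$ with $\Sigma>0$, and $1\le r<2^{N-1}$, then for every $t\in R^p$*

$$P(t\in\mathcal C_r)\le1-r/2^{N-1},$$

*with equality if and only if $t=\mu$.*

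Hence $\mathcal C_r$ is an exact and strictly unbiased confidence region in every dimension. Its projections give conservative simultaneous intervals for all linear combinations $a'\mu$.

## 6. Concluding remarks

For normal data, the randomization tests based on Dempster's statistic share two finite-sample properties of Hotelling's test, exact level and strict unbiasedness, without any restriction on the dimension. This holds for one sample, for two samples with a common covariance matrix, and for the multiple correlation. Normality is used to obtain independent principal coordinates and an explicit likelihood ratio, while the selection inequality does not require it. We have not determined whether the power increases along the whole of each ray, or whether the test based on $\max|t_j|$ is unbiased for nondiagonal $\Sigma$.

## Appendix A: Proofs

To prove Theorem 2.2, we need a counting lemma. Write $[m]=\{1,\dots,m\}$. Inequalities between vectors are coordinatewise. A set $D\subset\{0,\dots,m-1\}^p$ is a *lower set* if $d\in D$ and $0\le\tilde d\le d$ imply $\tilde d\in D$.

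**LEMMA A.1.** *For each $j\le p$ and $a\in[m]$, let $\rho_j(\cdot,a)$ be a bijection from $[m]$ onto $\{0,\dots,m-1\}$. For $\mathbf i=(i_1,\dots,i_p)\in[m]^p$ put*

$$\rho(\mathbf i,a)=(\rho_1(i_1,a),\dots,\rho_p(i_p,a)).$$

*Suppose that the pairs $(\mathbf i,a)$ are totally ordered in such a way that*

$$\tilde{\mathbf i}\ne\mathbf i,\quad\rho(\tilde{\mathbf i},a)\le\rho(\mathbf i,a)\quad\Longrightarrow\quad(\tilde{\mathbf i},a)\text{ precedes }(\mathbf i,a). \tag{A.1}$$

*Fix $r\in[m]$, and call $(\mathbf i,a)$ selected if it is among the first $r$ of the $m$ pairs with the same $\mathbf i$. Then, for every nonnegative nonincreasing function $h$ on $\{0,\dots,m-1\}^p$,*

$$\sum_{(\mathbf i,a)\text{ selected}}h(\rho(\mathbf i,a))\ \ge\ r\sum_dh(d). \tag{A.2}$$

PROOF OF LEMMA A.1. The sets $\{h>t\}$ are lower sets, so it suffices to treat the indicator of a lower set $D$. Let $Q$ be the set of selected pairs with $\rho(\mathbf i,a)\in D$, and suppose that $\#Q<r\,\#D$. The real polynomials

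$$P(\mathbf i,a)=\sum_{d\in D}\sum_{l=0}^{r-1}\gamma_{d,l}\,i_1^{d_1}\cdots i_p^{d_p}\,a^l$$

form a space of dimension $r\,\#D$. Hence some nonzero $P$ of this form vanishes on $Q$. Its degree in each variable is less than $m$, so it does not vanish on all of $[m]^{p+1}$. Let $(\mathbf i^*,a^*)$ be the first pair at which $P\ne0$. We show that this pair belongs to $Q$, which is a contradiction.

The polynomial $a\mapsto P(\mathbf i^*,a)$ is nonzero and has at most $r-1$ zeros. It vanishes whenever $(\mathbf i^*,a)$ precedes $(\mathbf i^*,a^*)$. Therefore $(\mathbf i^*,a^*)$ is selected.

Next put $d^*=\rho(\mathbf i^*,a^*)$ and

$$B_j=\{i\in[m]:\rho_j(i,a^*)\le d_j^*\},\qquad w_j(i)=\prod_{t\in B_j,\,t\ne i}(i-t)^{-1}\quad(i\in B_j).$$

The set $B_j$ has $d_j^*+1$ elements. Comparing leading coefficients in Lagrange's interpolation formula gives

$$\sum_{i\in B_j}w_j(i)\,i^k=0,\qquad0\le k<d_j^*. \tag{A.3}$$

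By (A.1), $P(\cdot,a^*)$ vanishes on $B_1\times\dots\times B_p$ except at $\mathbf i^*$. Hence

$$\sum_{\mathbf i\in B_1\times\dots\times B_p}P(\mathbf i,a^*)\prod_{j=1}^pw_j(i_j)\ne0.$$

By (A.3), a monomial with exponent $d$ contributes nothing to this sum unless $d\ge d^*$. Thus some $d\in D$ satisfies $d\ge d^*$, and so $d^*\in D$. It follows that $(\mathbf i^*,a^*)\in Q$. ∎

PROOF OF THEOREM 2.2. By truncation and monotone convergence we may assume that $f$ is bounded. Take iid copies $\omega_j^{(1)},\omega_j^{(2)},\dots$ of each $\omega_j$, iid $u_1,u_2,\dots$ with distribution $\nu$, and iid uniform $\tau_1,\tau_2,\dots$, all independent. For $i,a\in[m]$ put

$$y_j(i,a)=\xi_j(\omega_j^{(i)},u_a),\qquad\rho_j(i,a)=\#\{l\in[m]:y_j(l,a)>y_j(i,a)\}.$$

Since $F_j$ is continuous, each $\rho_j(\cdot,a)$ is a bijection with probability one. Order the pairs $(\mathbf i,a)$ by decreasing values of

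$$\psi(u_a,y_1(i_1,a),\dots,y_p(i_p,a)).$$

Break ties by increasing $\tau_a$, then by increasing $\sum_j\rho_j(i_j,a)$, and then arbitrarily. As $\psi$ is nondecreasing, (A.1) holds.

Apply Lemma A.1 with $r=\lceil\alpha m\rceil$ and

$$h_m(d)=f\Big(F_1^{-1}\Big(1-\frac{d_1+1/2}{m}\Big),\dots,F_p^{-1}\Big(1-\frac{d_p+1/2}{m}\Big)\Big).$$

Among pairs with the same $\mathbf i$, the order is determined by the scores and the $\tau_a$. By exchangeability, all $m^{p+1}$ pairs therefore make the same expected contribution to the left side of (A.2). With $\mathbf i_0=(1,\dots,1)$, we get

$$E\big[1\{(\mathbf i_0,1)\text{ is selected}\}\,h_m(\rho(\mathbf i_0,1))\big]\ \ge\ \frac rm\,m^{-p}\sum_dh_m(d). \tag{A.4}$$

Let $m\to\infty$, and identify $\omega_j$ with $\omega_j^{(1)}$. The average on the right of (A.4) is a Riemann sum of a bounded function that is continuous almost everywhere. Hence the right side tends to $\alpha\int f\,dF_1\cdots dF_p$.

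On the left, the strong law gives $\rho_j(1,1)/m\to1-F_j(\xi_j(u_1))$. With probability one, $F_j^{-1}$ is continuous at the uniform variable $F_j(\xi_j(u_1))$ and takes the value $\xi_j(u_1)$ there. Thus

$$h_m(\rho(\mathbf i_0,1))\to f(\xi(u_1)).$$

Again by the strong law, the proportion of $a\in[m]$ for which $(\mathbf i_0,a)$ precedes $(\mathbf i_0,1)$ tends to

$$\pi=\nu\{T>T(u_1)\}+\tau_1\,\nu\{T=T(u_1)\}.$$

Since $\pi$ is uniform, the indicator in (A.4) tends to $1\{\pi\le\alpha\}$ with probability one. By bounded convergence, the left side tends to $E[1\{\pi\le\alpha\}f(\xi(u_1))]$. Integrating over $\tau_1$ and $u_1$ shows that this is the left side of (2.7). ∎

PROOF OF THEOREM 2.1. By (2.4) the vectors $Xge$ do not involve $C$, and their lengths are unchanged by an orthogonal transformation of $R^p$. We may therefore take $C=0$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. The $j$-th row of $X$ is then $\lambda_j^{1/2}z_j'$, where the $z_j\sim N_N(\delta_je,I)$ are independent, and

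$$T(u)=\sum_{j=1}^p\lambda_j\xi_j(u),\qquad\xi_j(u)=(z_j'u)^2.$$

Let $E_0$ denote expectation when $\theta=0$. The likelihood ratio is $\exp(\sum_j\delta_jz_j'e-\Delta/2)$. Replacing any one $z_j$ by $-z_j$ changes neither $\phi$ nor the null distribution. Hence

$$\beta(\theta,\Sigma)=\exp(-\Delta/2)\,E_0\Big[\phi(e)\prod_{j=1}^p\cosh(\delta_jz_j'e)\Big]. \tag{A.5}$$

Put $f_k(y)=\prod_j\max(y_j,0)^{k_j}$, so that

$$E_0f_k(\xi(e))=\prod_j\frac{(2k_j)!}{2^{k_j}k_j!}.$$

Expanding the hyperbolic cosines, all of whose terms are nonnegative, we obtain

$$\beta(\theta,\Sigma)=\exp(-\Delta/2)\sum_kb_k\prod_j\frac{(\delta_j^2/2)^{k_j}}{k_j!},\qquad b_k=\frac{E_0[\phi(e)f_k(\xi(e))]}{E_0f_k(\xi(e))}.$$

The weights of the $b_k$ sum to one. Setting $c_k=b_k-\alpha$, it remains to show that $b_0=\alpha$, that every $b_k\ge\alpha$, and that $b_k>\alpha$ when $\sum_jk_j=1$.

We first put $e$ on the same footing as the other candidates. In case (a) let $\nu^*=\nu$. In case (b) let $\nu^*$ be the empirical distribution of $M$ iid copies of $ge$, independent of $X$. Let $\phi^*$ be given by (2.2) with $\nu^*$ in place of $\nu$. Then for $f\ge0$,

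$$E_0[\phi(e)f(\xi(e))]=E_0\int\phi^*(u)f(\xi(u))\,\nu^*(du). \tag{A.6}$$

To see this, replace $X$ by $Xg_1$, where $g_1$ is an independent uniform element of $\mathcal G$. This does not change the null distribution. In case (a), (A.6) then follows from the invariance of $\nu$. In case (b), it follows because $g_1e,g_1g_2e,\dots,g_1g_Me$ are iid.

Taking $f=1$ gives $b_0=\alpha$. Under $E_0$, each $\xi_j(u)$ has the $\chi_1^2$ distribution for every unit vector $u$. We may thus apply Theorem 2.2, conditionally on $\nu^*$, with $\omega_j=z_j$ and $f=f_k$. This gives $b_k\ge\alpha$.

For strictness, fix $j$ and condition on $\nu^*$. We claim that

$$E_0\int\phi^*\xi_j\,d\nu^*>\alpha \tag{A.7}$$

unless $\nu^*$ is carried by a single pair $\pm u$. Let $\phi^-$ be given by (2.2) with $\nu^*$ and the score $T^-=T-\lambda_j\xi_j$. It does not involve $z_j$, so $E_0\int\phi^-\xi_j\,d\nu^*=\alpha$. Applying (2.3) to $T^-$ and then to $T$,

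$$\lambda_j\int(\phi^*-\phi^-)\xi_j\,d\nu^*\ \ge\ \int(\phi^*-\phi^-)T\,d\nu^*\ \ge\ 0.$$

If (A.7) fails, it follows that with probability one

$$\int\phi^-T\,d\nu^*=\max_w\int wT\,d\nu^*,$$

where $w$ ranges over the functions in (2.3). Fix values of the other rows for which this holds for almost every $z_j$. Both sides are continuous in $z_j$, so it holds for every $z_j$. Put $z_j=tz$, divide by $\lambda_jt^2$, and let $t\to\infty$. Then for all $z\in R^N$,

$$\int\phi^-(u)(z'u)^2\,d\nu^*=\max_w\int w(u)(z'u)^2\,d\nu^*\ \ge\ \alpha\int(z'u)^2\,d\nu^*.$$

Since $0<\alpha<1$, the last inequality is strict unless $(z'u)^2$ is constant on the support of $\nu^*$. For $z\sim N_N(0,I)$, both ends of the display have expectation $\alpha$. Hence $(z'u)^2$ is constant on the support for almost every $z$, and the support lies in a single pair $\pm u$. This proves the claim.

By (2.5), this exception does not occur in case (a), and it has probability less than one in case (b). When it occurs, (A.7) still holds with $\ge$. By (A.6), $b_k>\alpha$ when $k$ is the $j$-th unit vector. Finally, if $\theta\ne0$ then some $\delta_j\ne0$, and (2.6) gives $\beta(\theta,\Sigma)>\alpha$. ∎

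PROOF OF COROLLARY 2.1. With $z_j$ as above, now put $\xi_j(u)=(z_j'u)^2/|z_j|^2$. The $t$-statistics of $Xg$ satisfy $t_j^2=n\xi_j(ge)/\{1-\xi_j(ge)\}$, so the score is nondecreasing in each $\xi_j$. Equations (A.5) and (A.6) hold as before.

Under the hypothesis, the lengths $|z_j|$ are iid and independent of the directions $z_j/|z_j|$. Integrating them out of (A.5) shows that the power is $E_0[\phi(e)f(\xi(e))]$, where

$$f(y)=\exp(-\Delta/2)\prod_jE\cosh\big(\delta_jR\max(y_j,0)^{1/2}\big),\qquad R^2\sim\chi_N^2.$$

This function is continuous and nondecreasing, and $E_0f(\xi(e))=1$. Each $\xi_j(u)$ has the same beta distribution for every unit vector $u$. The result follows from (A.6) and Theorem 2.2. ∎

PROOF OF THEOREM 2.3. Let $G=X'X$. For $u=ge$, complete $u$ to an orthogonal matrix $(u,U)$, and put $y=Xu$ and $Y=XU$. The value of $F^+$ at $Xg$ is a constant multiple of $y'(YY')^+y=|b|^2$, where $b=(Y'Y)^{-1}Y'y$. In the basis $(u,U)$, the vector $G^{-1}u$ is proportional to $(1,-b')'$. Therefore

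$$|b|^2=\frac{u'G^{-2}u}{(u'G^{-1}u)^2}-1.$$

This expression is unchanged by rescaling $G$, and vanishes exactly when $u$ is an eigenvector of $G$.

By the law of large numbers, $G/p\to I+Nee'$ in probability. Thus $|b|^2$ tends to zero for $u=e$, and to a positive limit whenever $0<|u'e|<1$. The proportion of sign changes with $0<|u'e|<1$ is $3/4$ for $N=3$, and at least $1-1/8-3/8=1/2$ for $N\ge4$. Hence, with probability tending to one, at least half of the sign changes give a larger value than the observed one, and the test accepts. ∎

PROOF OF THEOREM 4.1. First let $p=1$, with unit variance, and let $z\in R^N$ be the data. The $K$ partitions give distinct quadratic forms $B$, and so distinct values with probability one. The test rejects when the observed partition gives the largest value.

Let $e$ have entries $N^{-1/2}$ in the two small groups and $-N^{-1/2}$ in the large group, and let $E(z)=\delta e$. The test is unchanged by $z\to-z$. As in (A.5), its power for fixed $m$ is

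$$K^{-1}\big\{1+\tfrac12\delta^2(v_m-1)+O(\delta^4)\big\},\qquad v_m=E_0[(z'e)^2\mid\text{rejection}].$$

By exchangeability, $v_m=E_0(z'e^*)^2$, where $e^*$ is the corresponding vector for the best partition. It suffices to show that $v_m<1$ for large $m$.

For each partition, $B^{1/2}$ is the maximum of $c'z$ over unit vectors $c$ that are orthogonal to $\mathbf 1$ and constant on groups. By the rearrangement inequality, the groups of the best partition therefore consist of consecutive order statistics. Let $s_1,\dots,s_4$ be $m^{-1/2}$ times the sums of the four successive quarters of the ordered sample. If the large group consists of quarters $i$ and $i+1$, then

$$B=\sum_{l=1}^4s_l^2-N\bar z^2-\tfrac12(s_{i+1}-s_i)^2.$$

The best partition thus merges the adjacent quarters with the smallest gap.

By the strong law and uniform integrability, the numbers $m^{-1/2}E_0s_l$ tend to the conditional means of a standard normal variable in its four quartile intervals. To three decimals these are $-1.271$, $-0.325$, $0.325$ and $1.271$, so the middle gap is strictly the smallest. Each $s_l$ is a 1-Lipschitz function of $z$, and the Gaussian concentration inequality gives

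$$P_0(|s_l-E_0s_l|>t)\le2\exp(-t^2/2).$$

Hence, outside an event $\mathcal E$ whose probability is exponentially small in $m$,

$$z'e^*=L(z),\qquad L=\tfrac12(s_1-s_2-s_3+s_4).$$

The function $L$ is odd and Lipschitz. Almost everywhere, its gradient has $2m$ entries equal to $N^{-1/2}$ and $2m$ equal to $-N^{-1/2}$. Thus $E_0L=0$ and $|\nabla L|=1$, while $E_0\nabla L=0$ by exchangeability. It follows that the expansion $L=\sum_kL_k$ in Hermite polynomials has no terms of total degree $0$ or $1$. Consequently,

$$1=E_0|\nabla L|^2=\sum_{k\ge2}kE_0L_k^2\ge2E_0L^2.$$

By the Cauchy-Schwarz inequality,

$$v_m\le\tfrac12+\{E_0|z|^4\,P_0(\mathcal E)\}^{1/2}=\tfrac12+o(1).$$

So for large $m$ and small $\delta\ne0$, the power is less than $1/K$.

For $p>1$, keep these means in the first coordinate, set the other means to zero, and take $\Sigma=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$. As $\epsilon\to0$, the power tends to its value for $p=1$, because the $K$ limiting values of $\operatorname{tr}B$ are distinct with probability one. ∎
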